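# An approximation scheme for skip-free control of multi-class last-come-first-served queues

Claude

*Autonomous unpublished manuscript*

> Collins introduced skip-free Markov decision processes on trees and motivated them with a pre-emptive multi-class queue, whose tree is exponentially large. We ask whether such queues can be controlled without visiting the tree. We consider the average cost problem with an unbounded buffer, positive additive holding costs and non-negative action costs. Service rates and batch arrival rates may depend on the action and on the class in service, and some choice of one action per class is assumed to make the queue stable. We show that a single linear program yields a stationary deterministic policy whose cost is within a factor $1+\epsilon$ of optimal, in time polynomial in $1/\epsilon$ and the bit length of the data, however heavy the traffic. In contrast, comparing the optimal cost exactly with a given number is EXPTIME-complete. For Collins's own example, with additive holding costs, the scheme is polynomial in the buffer size, while the exact problem is #P-hard.

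KEYWORDS: Markov decision processes, Queueing, Linear programming, Approximation algorithms, Computational complexity

## 1 Introduction

A Markov decision process (MDP) is skip-free on a rooted tree if each transition leads either to the parent of the current state or into the subtree at that state. Collins (2013) showed that, for a trial value of the average cost, the optimality equations of a finite recurrent model of this type can be evaluated in one pass from the leaves to the root. This gives an exact algorithm whose iterations cost about as much as those of value iteration.

The example that calls for a tree is a queue with $K$ classes and capacity $M$, in which each arrival pre-empts the job in service. It is specified by a few rates and costs for each class, but it has more than $K^M$ states, so even one pass soon becomes impossible. With an unbounded buffer there are no leaves to start from. It is natural to ask whether the skip-free property makes this problem tractable in terms of its *description*, rather than its number of states.

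We answer this for holding costs that add over the jobs present, assuming that the queue can be stabilised. There is a fully polynomial approximation scheme, even with an unbounded buffer and controlled batch arrivals. In that generality there is no polynomial exact algorithm, and this statement needs no unproved complexity assumption.

Earlier work covers parts of the problem. Single-class rate control is treated by Low (1974), Stidham & Weber (1989) and George & Harrison (2001), and we use the first passage approach of Stidham & Weber and of Collins. Uncontrolled chains on trees are studied by Yeung & Sengupta (1994), He (2000) and Fredes & Marckert (2024). Ernst et al. (2018) study uncontrolled queues whose arrival rates depend on the class in service. Viewing the buffer as a stack, Esparza et al. (2005) evaluate costs that depend on the stack contents, again without control. Pliska (1976) and Etessami et al. (2019) optimise branching and recursive processes, but there the cost of a job does not depend on the jobs waiting behind it.

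The closest approximation schemes we know are those for dynamic programs with a scalar state (Halman et al. 2009, 2015). They incur a rounding error at each stage and take time polynomial in the number of stages. Here the stages would be the places in the buffer. There are infinitely many, and in heavy traffic exponentially many are typically occupied. Our main technical contribution is a discretisation whose error does not accumulate along the buffer.

On the negative side, Papadimitriou & Tsitsiklis (1999) prove EXPTIME-completeness for the control of queueing networks. Brázdil et al. (2012) show that, unless P = NP, the minimal expected time to empty a single counter cannot be approximated in polynomial time when the counter is accompanied by a finite control state. Neither model is in general skip-free on a tree.

Section 2 describes the model. Section 3 reduces the optimality equations to one real variable, presents the algorithm and states the main theorem. Section 4 treats exact solution and finite capacity, and Section 5 proves the main theorem.

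## 2 The skip-free queueing model

There are job classes $1,\ldots,K$. A state is a finite word $\mathbf i=(i_1,\ldots,i_m)$ of classes, where $i_1$ is the class in service. In the empty state we say that class $0$ is in service. When class $k$ is in service, the controller chooses an action $a$ from a non-empty finite set $A_k$, with the following effects.

- If $k\ge1$, the job in service leaves at rate $\mu_k(a)>0$.
- Each batch $w=(w_1,\ldots,w_s)$ in an explicitly given finite list arrives at rate $\lambda_k(w,a)\ge0$. The state then becomes $(w_s,\ldots,w_1,i_1,\ldots,i_m)$.
- Costs accrue at rate $c(\mathbf i,a)=W(\mathbf i)+r_k(a)$. Here $W(\mathbf i)=h_{i_1}+\cdots+h_{i_m}$ is the total holding cost, with all $h_l>0$ and $r_k(a)\ge0$.

The model is skip-free on the tree in which the parent of a word is found by deleting its first letter. For the empty state we put $\mu_0(a)=\sum_w\lambda_0(w,a)$ and assume this is positive. All data are rational, and $L$ denotes their total bit length.

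The process starts empty. A policy $\pi$, possibly randomised and history dependent, has average cost
$$g(\pi)=\limsup_{s\to\infty}\frac1s\,E_\pi\int_0^s c(X_t,a_t)\,dt,$$
and we write $g^*=\inf_\pi g(\pi)$.

It is convenient to list the ways in which a job can arrive. A *slot* $e$ consists of a class $k\ge0$, an action $a\in A_k$, a batch $w$ with $\lambda_k(w,a)>0$, and a position $p$ in that batch. Write $E(k,a)$ for the slots with given $k$ and $a$, and put
$$l(e)=w_p,\qquad \rho_e=\lambda_k(w,a)/\mu_k(a),\qquad h_e=h_{w_1}+\cdots+h_{w_p}.$$
Regard $e$ as an arc of length $h_e$ from $k$ to $l(e)$. Delete any classes that cannot be reached from $0$, and let $D_k$ be the shortest distance from $0$ to $k$. Set
$$d_e=D_k+h_e-D_{l(e)}\ge0,\qquad t_{ka}=1/\mu_k(a),\qquad b_{ka}=t_{ka}\,(D_k+r_k(a)).$$

The *level* of a reachable state with class $k$ in service is $W-D_k\ge0$. The level of a job is that of the state in which it is served. Thus a job arriving in slot $e$ to a state of level $z$ has level $z+d_e$. Writing $h_{\min}=\min_l h_l$, the offsets $d_e$ have two properties.

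(P1) Every class is reached from $0$ by at most $K$ slots of zero offset, namely those on a shortest path.

(P2) Any walk of $K$ slots among the classes $1,\ldots,K$ has total offset at least $h_{\min}$, since it contains a cycle.

A *rule* chooses one action $a(k)$ for each class $k\ge1$. Its mean offspring matrix $R$ has entries $R_{kl}=\sum\rho_e$, summed over $e\in E(k,a(k))$ with $l(e)=l$. The rule is *stable* if $R$ has spectral radius less than one. We assume throughout that the model is *stabilisable*, meaning that some rule is stable.

The first lemma identifies the cheapest of the rules that clear work fastest. It is a standard fact about controlled branching processes (compare Pliska 1976, Etessami et al. 2019).

**Lemma 1** *One can compute in polynomial time positive numbers $\tau_k,\beta_k$, for $k\ge1$, such that*
$$\tau_k=\min_{a\in A_k}\Big\{t_{ka}+\sum_{e\in E(k,a)}\rho_e\tau_{l(e)}\Big\},\tag{1}$$
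$$\beta_k=\min_{a\in A_k^*}\Big\{b_{ka}+\sum_{e\in E(k,a)}\rho_e(\tau_{l(e)}d_e+\beta_{l(e)})\Big\},\tag{2}$$
*where $A_k^*$ is the set of minimisers in (1).*

**Proof** Among stable rules, choose one for which $\tau=(I-R)^{-1}t$ has the smallest sum. A rule minimising the right side of (1) for this $\tau$ satisfies $t'+R'\tau\le\tau$. Since $t'>0$, it is stable, and its own vector satisfies $\tau'\le t'+R'\tau\le\tau$. Minimality forces equality, which is (1).

Any vector $v$ with $v_k\le t_{ka}+\sum_e\rho_ev_{l(e)}$ for all $k,a$ satisfies $v\le(I-R)^{-1}t=\tau$. Hence $\tau$ is found by maximising $\sum_kv_k$ subject to these linear constraints. The same argument gives (2), because the rules drawn from the sets $A_k^*$ are stable and $b_{ka}>0$ for $k\ge1$. □

In Collins's example, jobs arrive singly at fixed rates $\lambda_l$ and only the service rates are controlled. With an unbounded buffer we have $R_{kl}=\lambda_l/\mu_k(a(k))$, so stabilisability is the usual condition $\sum_k\lambda_k/\max_a\mu_k(a)<1$. Finite buffers are covered in Section 4.2.

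## 3 The pooling algorithm

For a trial average cost $x$ and functions $u=(u_1,\ldots,u_K)$ of the level, define, for $k=0,\ldots,K$,
$$(T_x^au)_k(z)=t_{ka}(z-x)+b_{ka}+\sum_{e\in E(k,a)}\rho_e\,u_{l(e)}(z+d_e),\qquad (T_xu)_k=\min_{a\in A_k}(T_x^au)_k .$$
We call $u$ an *$x$-subsolution* on a set of levels if $u_k\le(T_xu)_k$ on that set for each $k\ge1$, and also $0\le(T_xu)_0(0)$. Reversing the inequalities defines an *$x$-supersolution*. If no set is named, it is $[0,\infty)$. We put $u_0=0$.

The *greedy policy* for $u$ uses an action minimising $(T_x^au)_k(z)$ when class $k$ is in service at level $z$. Ties are broken in a fixed order.

**Lemma 2** *(i) If $u$ is a continuous $x$-subsolution and each $u_k(z)-\tau_kz$ is bounded above, then $g^*\ge x$.*

*(ii) If $u$ is a continuous $x$-supersolution and each $u_k$ is eventually affine with positive slope, then its greedy policy has average cost at most $x$.*

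*(iii) $g^*\ge\gamma:=h_{\min}\lambda_-/(\lambda_-+\mu_+)$, where $\lambda_-=\min_a\mu_0(a)$ and $\mu_+=\max_{k\ge1,a}\mu_k(a)$.*

**Proof** Let $\Phi(\mathbf i)$ be the sum of $u_k(z)$ over the jobs in $\mathbf i$, where $k$ and $z$ are the class and level of the job. Let $Q^a$ be the generator under action $a$. In a state with class $k$ in service at level $z$,
$$c(\mathbf i,a)-x+Q^a\Phi(\mathbf i)=\mu_k(a)\big\{(T_x^au)_k(z)-u_k(z)\big\}.\tag{3}$$
The queue length is dominated by a multiple of a Poisson process. Dynkin's formula therefore applies under every policy whenever $\Phi$ grows at most polynomially with the queue length.

(i) First let $u$ be any bounded $x$-subsolution, continuous or not. Then (3) gives $E_\pi\int_0^sc\,dt\ge xs-E_\pi\Phi(X_s)$, and $|\Phi|$ is at most a constant times $W$. If $g(\pi)<\infty$, then $E_\pi W(X_s)$ is bounded along some sequence $s\to\infty$. Hence $g(\pi)\ge x$.

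For general $u$, fix $\delta>0$. Choose $\zeta>0$ so large that $C=(1+\delta)\zeta-x$ is non-negative and $C\tau_k\ge u_k(z)$ for all $k$ and all $z\le\zeta+\max_ed_e$. Let $U_k$ equal $u_k$ on $[0,\zeta)$ and $C\tau_k$ on $[\zeta,\infty)$. For every action,
$$U_k(z)\le t_{ka}((1+\delta)z-x)+b_{ka}+\sum_e\rho_eU_{l(e)}(z+d_e).$$
For $z<\zeta$, and for the empty state, this follows from the inequality for $u$. For $z\ge\zeta$ it follows from (1). Since $b_{ka}\ge0$, the function $U/(1+\delta)$ is a bounded $x/(1+\delta)$-subsolution. Now let $\delta\to0$.

(ii) A job with $m$ jobs behind it has level at least $mh_{\min}-\max_kD_k$. So only boundedly many terms of $\Phi$ can be negative, and $\Phi$ is bounded below. Under the greedy policy, (3) gives $E\int_0^sc\,dt\le xs-E\Phi(X_s)$, and the claim follows.

(iii) Take instead $\Phi=0$ in the empty state and $\Phi=\gamma/\lambda_-$ elsewhere. Then $c-\gamma+Q^a\Phi\ge0$ everywhere, and we argue as in (i). □

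The optimality equations on the tree now reduce to equations for $K$ functions of one variable.

**Lemma 3** *There are increasing concave functions $y_k:\mathbb R\to\mathbb R$, for $k\ge1$, such that $y_k=(T_0y)_k$ and $y_k(z)=\tau_kz+\beta_k$ for $z\ge z^*$, where $z^*$ is computable in polynomial time. The function $H(x)=(T_0y)_0(-x)$ is strictly decreasing and its zero is $g^*$. The greedy policy for $y(\cdot-g^*)$ is optimal.*

**Proof** Put $y^0_k(z)=\tau_kz+\beta_k$ and $y^{n+1}=T_0y^n$. For $a\notin A_k^*$, the affine function $(T_0^ay^0)_k$ has slope greater than $\tau_k$. By (2), the minimum over $a\in A_k^*$ is $y_k^0$. Comparing these affine functions gives a $z^*$ with $y^1=y^0$ on $[z^*,\infty)$.

By (P2), $y^{n+1}(z)=y^n(z)$ whenever $z+\lfloor n/K\rfloor h_{\min}\ge z^*$. So the iterates become constant in $n$ on every half-line $[z,\infty)$. Each is increasing and concave, and their limit is the required $y$.

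The function $H$ is continuous and decreases at rate at least $\min_at_{0a}$, so it has a unique zero $x$. For this $x$, the function $y(\cdot-x)$ is both an $x$-subsolution and an $x$-supersolution, and Lemma 2 applies. □

Thus the controller needs to know only the class in service and the total holding cost $W$. However, exponentially many values of $W$ may matter.

Our algorithm pools the jobs into polynomially many groups. Think of each job as receiving on arrival a label $j$, which stands for a grid point $z_j$. We do not require the level of the job to be close to $z_j$. We require only that the *mean* level of all jobs with the same class and label is at most $z_j$, and we enforce this by a linear constraint on the rates at which labels are issued. There is also a label $*$, meaning that the job and all the work that interrupts it are served by a rule attaining the minima in Lemma 1.

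**Pooling algorithm**

1. *Initialisation.* Given $\epsilon\in(0,1]$, put $\delta=1/\lceil10/\epsilon\rceil$. Let $\Gamma\ge2$ be the least integer bounding from above all of
$$1/\gamma,\quad r_0(a),\quad b_{ka},\quad d_e,\quad 1/\rho_e,\quad \textstyle\sum_{e\in E(k,a)}\rho_e,\quad \tau_k,\quad 1/\tau_k,\quad \beta_k,\quad \beta_k/\tau_k .$$
Put $B=(K/\delta)\lceil\log_2(\Gamma^{3K+6}/\delta^2)\rceil$. Define the grid
$$z_0=0,\qquad z_1=\delta/\Gamma,\qquad z_{j+1}=(1+\delta/B)z_j\quad(j\ge1),$$
ending at the first $J$ with $z_J\ge3\Gamma/\delta$. The *nodes* are the root $(0,0)$ and the pairs $(k,j)$ with $k\ge1$ and $0\le j\le J$.

2. *Optimisation.* For each node $(k,j)$, action $a\in A_k$, slot $e\in E(k,a)$ and label $j'\in\{0,\ldots,J,*\}$, take variables $f_{kja}\ge0$ and $q_{ejj'}\ge0$. Write $f_{kj}=\sum_af_{kja}$. Minimise
$$\sum_{k,j,a}f_{kja}(t_{ka}z_j+b_{ka})+\sum_{e,j}q_{ej*}\big(\tau_{l(e)}(z_j+d_e)+\beta_{l(e)}\big)$$
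subject to
$$\sum_{j'}q_{ejj'}=\rho_ef_{kja}\qquad\text{for each }(k,j),\ a\in A_k,\ e\in E(k,a),\tag{4a}$$
$$\sum_{e:\,l(e)=l}\ \sum_jq_{ejj'}=f_{lj'}\qquad\text{for each non-root node }(l,j'),\tag{4b}$$
$$\sum_{e:\,l(e)=l}\ \sum_jq_{ejj'}(z_j+d_e-z_{j'})\le0\qquad\text{for each non-root node }(l,j'),\tag{4c}$$
$$\sum_{k,j,a}f_{kja}t_{ka}+\sum_{e,j}q_{ej*}\tau_{l(e)}=1.\tag{4d}$$
Let $(f,q)$ be a basic optimal solution and $x$ its value. Call a node *active* if $f_{kj}>0$.

3. *Termination.* Put $Y_{l*}(z)=\tau_l(z-x)+\beta_l$. Find affine functions $Y_{kj}$, one for each active node, satisfying
$$f_{kj}Y_{kj}(z)=\sum_a\Big\{f_{kja}\big(t_{ka}(z-x)+b_{ka}\big)+\sum_{e\in E(k,a)}\sum_{j'}q_{ejj'}Y_{l(e)j'}(z+d_e)\Big\}.\tag{5}$$
For $k\ge1$, let $V_k$ be the minimum of $Y_{k*}$ and the $Y_{kj}$ with $(k,j)$ active. Return $x$ and the greedy policy $\pi_V$ for $V$.

**Theorem 4** *Apply the pooling algorithm to a stabilisable model of the form described in Section 2. Then:*

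*(i) $g^*\le g(\pi_V)\le x\le(1+\epsilon)g^*$.*

*(ii) The running time is polynomial in $L$ and $1/\epsilon$.*

*(iii) The policy $\pi_V$ is stationary and deterministic. For each class in service, its action is a step function of $W$ with polynomially many steps.*

**Remarks** (1) The variable $f_{kja}$ represents the rate at which class $k$ jobs with label $j$ are assigned action $a$. The variable $q_{ejj'}$ represents the rate at which such jobs are interrupted by arrivals in slot $e$ that receive label $j'$.

(2) The grid has $J=O(K^2\epsilon^{-2}\log^2(\Gamma/\epsilon))$ cells. The length of a busy period therefore enters only through its logarithm. Rounding the level upwards after each arrival would instead lose a factor for every job in the buffer.

(3) If arrival rates do not depend on the action, the quantity minimised by a greedy policy has the form $(F(W)+r_k(a))/\mu_k(a)$. For both $y$ and $V$ the function $F$ is strictly increasing. Hence, for each class, both the optimal policy of Lemma 3 and $\pi_V$ use a service rate that is non-decreasing in $W$.

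(4) The dual program imposes the optimality inequalities at the grid points only. This is in the spirit of approximate linear programming (Schweitzer & Seidmann 1985) and constraint sampling (de Farias & Van Roy 2004). Here concavity gives a worst-case relative error bound on a grid fixed in advance.

## 4 Exact solution and finite capacity models

### 4.1 Exact solution

The *threshold problem* is to decide, given a model and a rational number $x$, whether $g^*\le x$.

We reduce from *countdown games*. Such a game has a finite set of positions and a set of moves $(s,n,s')$, where $n$ is a positive integer written in binary. In configuration $(s,c)$ with $c>0$, the first player chooses $n\le c$ for which some move $(s,n,s')$ exists. The second player picks one such move, and play continues from $(s',c-n)$. The first player wins if the counter reaches zero, and loses if unable to move before then.

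Deciding the winner from a given $(s_0,c_0)$ is EXPTIME-complete (Jurdziński et al. 2008). Haase & Kiefer (2015) used these games for budget constraints in MDPs, and Mannor & Tsitsiklis (2013) used variance to test whether a target sum is hit exactly. In our model, linear holding costs produce the required quadratic penalty by themselves.

**Theorem 5** *The threshold problem for stabilisable models is EXPTIME-complete, even when jobs arrive singly. In particular, it has no polynomial time algorithm.*

**Proof** By Lemma 3 we must decide whether $H(x)\le0$. The proof of that lemma computes $H(x)$ in exponentially many iterations. These use only the exponentially many arguments below $z^*$ that differ from $-x$ by a sum of offsets. Each iteration adds polynomially many bits to the numerators and to their common denominator. So the problem is in EXPTIME.

Given a countdown game, put $N=c_0+1$, $x=N+1$ and $C=N^2+N+1$. Take a class $(s',n)$ with holding cost $n$ for each move $(s,n,s')$, and also the class $k_0=(s_0,1)$ with holding cost $1$. The empty state has one action, of zero cost, under which class $k_0$ arrives at rate $1$. A class with position $s$ has the following actions.

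- *Stop.* The service rate is $1/2$, the action cost is $(C+1)/2$, and there are no arrivals.
- *Play $n$*, for each $n$ occurring in a move from $s$. The service rate is $1/(2n)$ and the action cost is $n/2$. Arrivals have total rate $1/(2n)$, shared equally among the classes $(s',n)$ for which $(s,n,s')$ is a move.

Always stopping is a stable rule, and stopping is the unique minimiser in (1). Define $\Delta_k$ by
$$y_k(W-D_k-x)=C-(W-x)^2+\Delta_k(W).$$
We have the identities
$$2(W-x)+C+1=C-(W-x)^2+(W-N)^2,$$
$$2n(W-x)+n^2-(W+n-x)^2=-(W-x)^2 .$$
For a class $k$ with position $s$, they turn $y=T_0y$ into
$$\Delta_k(W)=\min\Big\{(W-N)^2,\ \min_n\ \operatorname*{mean}_{s'}\Delta_{(s',n)}(W+n)\Big\}.$$

By Lemma 3, $\Delta_k(W)=(W-N)^2$ for large $W$. Downward induction on the integer $W$ extends this to all $W\ge N$. Continuing the induction, for $W\le N$ we have $\Delta_k(W)\ge0$, with equality exactly when the first player wins from $(s,N-W)$. Finally,
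$$H(x)=-x+C-(1-x)^2+\Delta_{k_0}(1)=\Delta_{k_0}(1).$$
So $g^*\le x$ exactly when the first player wins from $(s_0,c_0)$. The last assertion holds because P $\ne$ EXPTIME. □

### 4.2 Finite capacity models

The preceding reduction controls the arrival rates. We now return to Collins's example, with fixed arrival rates $\lambda_l$, capacity $M$, loss of arrivals to a full system, and costs as in Section 2. The hardness proof below rests on the difficulty of computing the expected positive part of a random sum, which is also the source of hardness in Halman et al. (2009).

**Theorem 6** *For this finite capacity model:*

*(i) A policy with cost at most $(1+\epsilon)g^*$ can be computed in time polynomial in $L$, $M$ and $1/\epsilon$.*

*(ii) With $M$ written in unary, the threshold problem is solvable in polynomial time with a #P oracle, and is #P-hard under Turing reductions. Hardness holds with two service rates and with classes that differ only in their holding costs.*

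*(iii) Unless every #P function is computable in polynomial time, $g^*$ cannot be approximated within a factor $1+\epsilon$ in time polynomial in $L$, $M$ and $\log(1/\epsilon)$.*

**Proof** (i) Use classes $(k,m)$, for $1\le m\le M$, where $m$ is the number of jobs present while the job is served. If $m<M$, class $(l,m+1)$ arrives at rate $\lambda_l$, and if $m=M$ nothing arrives. Every offspring matrix is nilpotent, so Theorem 4 applies.

(ii) Put $\phi_l(v)=\min_a(v+r_l(a))/\mu_l(a)$, and define increasing functions
$$F_0(z)=z,\qquad F_{n+1}(z)=z+\sum_l\lambda_l\,\phi_l(F_n(z+h_l)).\tag{6}$$
The equations of Lemma 3 give $y_{(k,m)}(W-D_{(k,m)}-x)=\phi_k(F_{M-m}(W-x))$. Hence $g^*$ is the zero of the decreasing function $x\mapsto r_0+F_M(-x)$, where $r_0=\min_ar_0(a)$.

Fix $x$. Each action is the first minimiser in $\phi_l(F_n(W-x))$ on an interval of values of $W$. Suppose these intervals are known for all smaller $n$. Expanding (6) then writes $F_n(W-x)$ as a sum over words of length at most $n$. The terms are computable in polynomial time and have a common denominator of polynomial length, so a #P oracle evaluates the sum. The relevant values of $W$ lie in an arithmetic progression of exponential length, so binary search finds the intervals for $n$. Continuing up to $n=M$ solves the threshold problem.

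For hardness we count the perfect matchings of a bipartite graph, which is #P-complete (Valiant 1979). Let the graph have $M$ vertices on each side, numbered $0,\ldots,2M-1$, and $K$ edges. Give the edge $l=\{i,j\}$ the weight $\alpha_l=(M+1)^i+(M+1)^j$, and let $\alpha(w)$ be the total weight of a word $w$ of $M$ edges. For integers $S\ge0$ put
$$G(S)=\sum_w(\alpha(w)-S)^+,\qquad S_0=\sum_{i=0}^{2M-1}(M+1)^i .$$
Then $G(S_0-1)-2G(S_0)+G(S_0+1)$ counts the words of weight $S_0$. There are no carries in base $M+1$, so this count is $M!$ times the number of perfect matchings. It suffices to compute $G(S)$.

Let $x=2M\max_l\alpha_l$. Take one class for each edge, with $h_l=x+\alpha_l$ and arrival rate $\lambda=1/(8KM)$. Service is either at rate $1$ with no cost, or at rate $2$ with cost $r=(M-1)x+S$. Then $\phi_l(v)=v-\frac12(v-r)^+$, and $|\phi_l(v)|\le|v|$.

Every argument $z=W-x$ arising in $F_M(-x)$ satisfies $|z|\le Mx$. Induction in (6) gives $|F_n(z)-z|\le x/4$ at these arguments. A state that is not full has $z\le(M-1)x-x/2$, so $F_n(z)<r$ there. A full state $w$ has $F_0(z)-r=\alpha(w)-S$. Consequently
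$$F_M(-x)=F^\circ-\tfrac12\lambda^MG(S),\qquad F^\circ=\sum_{m=0}^M(K\lambda)^m(m\bar h-x),$$
where $\bar h$ is the mean of the $h_l$. The same induction, with $\phi_l$ replaced by the identity, gives $F^\circ\le-3x/4$.

For an integer $n\ge1$, choose the idle cost $r_0=-F^\circ+\frac12\lambda^M(n-\frac12)>0$. Then $g^*\le x$ if and only if $n\le G(S)$. Binary search on $n$ finds $G(S)$.

(iii) In these instances $|r_0+F_M(-x)|\ge\lambda^M/4$, and $F_M$ has slope at most $2$. So $|g^*-x|\ge\lambda^M/8$, and an approximation with $\epsilon=\lambda^M/(16x)$ decides whether $g^*\le x$. □

## 5 Proof of Theorem 4

The primal program gives the policy and its dual gives the lower bound. Note first that the program is feasible: use one action $a$ at the root and give every arrival the label $*$. This solution has value
$$\frac{b_{0a}+\sum_e\rho_e(\tau_{l(e)}d_e+\beta_{l(e)})}{t_{0a}+\sum_e\rho_e\tau_{l(e)}}\le2\Gamma .$$
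The objective is non-negative, so an optimum exists and $0\le x\le2\Gamma$.

**Lemma 7** *Equations (5) have a unique affine solution, and all its slopes are positive. The function $V$ is an $x$-supersolution.*

**Proof** By (4a) and (4b), a positive $q_{ejj'}$ starts at an active node and, unless $j'=*$, ends at one. By (4a) and (4d), some node is active.

Define a Markov chain on the active nodes that follows arrivals backwards. From $(l,j')$ it selects a slot $e\in E(k,a)$ with $l(e)=l$ and a label $j$, with probability $q_{ejj'}/f_{lj'}$, and moves to $(k,j)$. These probabilities sum to one by (4b). The chain stops at the root.

By (4c), the current grid value plus the sum of the offsets traversed is a non-negative supermartingale. The total offset therefore has finite mean, and (P2) shows that the chain reaches the root almost surely. So the root is active, and the transition matrix $P$, with a zero row at the root, has spectral radius less than one.

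After division by $f_{kj}$, the equations for both the slopes and the intercepts in (5) have the form $v=\text{constant}+\operatorname{diag}(f)^{-1}P^{\mathsf T}\operatorname{diag}(f)\,v$. They therefore have unique solutions. The slopes are positive because the $t_{ka}$ are.

Now set $z=z_j$ in (5) and sum over the active nodes. On the right, the terms in $f_{kja}$ and $q_{ej*}$ add up to the objective value minus $x$, by (4d), and so to zero. Since $Y_{lj'}$ is affine and increasing, (4b) and (4c) give
$$\sum_{e:\,l(e)=l}\sum_jq_{ejj'}Y_{lj'}(z_j+d_e)\le f_{lj'}Y_{lj'}(z_{j'}).$$
Cancelling the non-root terms leaves $Y_{00}(0)\le0$.

Finally, every $Y_{lj'}$ is at least $V_l$. So (4a) and (5) give $Y_{kj}\ge(T_xV)_k$ at each active node, including the root. An action attaining the minima in (1) and (2) shows that $Y_{k*}\ge(T_xV)_k$. Taking minima completes the proof. □

Lemmas 2 and 7 give $1/\Gamma\le g^*\le g(\pi_V)\le x$. It remains to show that $g^*$ is not much smaller than $x$.

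**Lemma 8** *There is an $x$-subsolution $u$ on the grid $\{z_0,\ldots,z_J\}$ such that each $u_k$ is concave and non-decreasing on $[0,\infty)$, and*
$$u_k(z)\le\tau_k(z-x)+\beta_k,\qquad u_k(0)\ge-\Gamma^{3K+3}.\tag{7}$$

**Proof** By linear programming duality there are multipliers $\kappa_{ej}$, $\eta_{lj'}$ and $\sigma_{lj'}\ge0$ for (4a), (4b) and (4c) such that, with $\eta_{00}=0$,
$$\eta_{kj}\le t_{ka}(z_j-x)+b_{ka}+\sum_{e\in E(k,a)}\rho_e\kappa_{ej},$$
$$\kappa_{ej}\le\eta_{l(e)j'}+\sigma_{l(e)j'}(z_j+d_e-z_{j'}),\qquad \kappa_{ej}\le\tau_{l(e)}(z_j+d_e-x)+\beta_{l(e)}.$$
Let $u_l(z)$ be the minimum of $\tau_l(z-x)+\beta_l$ and the lines $\eta_{lj'}+\sigma_{lj'}(z-z_{j'})$. Then $u_k(z_j)\le\eta_{kj}$ and $\kappa_{ej}\le u_{l(e)}(z_j+d_e)$. This proves everything except the last inequality in (7).

For that, note that $u_l(d)\le\Gamma^2+\Gamma$ for $0\le d\le\Gamma$. If $e\in E(k,a)$ has zero offset, the subsolution inequality at level $0$ gives
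$$u_k(0)\le\Gamma+\Gamma(\Gamma^2+\Gamma)+\rho_eu_{l(e)}(0)\le2\Gamma^3+\rho_eu_{l(e)}(0).$$
So if $u_k(0)\ge-N$ with $N\ge\Gamma^3$, then $u_{l(e)}(0)\ge-3\Gamma N\ge-\Gamma^3N$. Start from $u_0=0$ and use (P1). □

Between grid points $u$ may violate the subsolution inequalities, and we do not try to bound the violation. Instead we remove the few cells in which the slopes change quickly, and close up the gaps.

Put $v_k(z)=u_k(z)+\delta\tau_kz$ for $k\ge1$, and $v_0=0$. By (1), for every node $(k,j)$ and action $a$,
$$v_k(z_j)\le t_{ka}((1+\delta)z_j-x)+b_{ka}+\sum_{e\in E(k,a)}\rho_ev_{l(e)}(z_j+d_e).\tag{8}$$
Write $v_k'$ for the right derivative. For $1\le j<J$, call the cell $[z_j,z_{j+1}]$, and its index $j$, *good* if
$$v_k'(z_j)\le(1+\delta)v_k'(z_{j+1})\quad\text{for all }k\ge1.$$
All other cells, including $[z_0,z_1]$, are *bad*. Let $\psi_j$ be the total length of the good cells to the left of $z_j$, divided by $1+\delta$. Put
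$$\theta=\frac{(1+\delta)(1+2\delta)}{1-\delta},\qquad \xi=\frac{1-2\delta-2\delta^2}{1-\delta}\,x .$$

**Lemma 9** *For $0\le j\le J$ we have $(1+2\delta)z_j-x\le\theta\psi_j-\xi$.*

**Proof** Every derivative $v_k'$ is at least $\delta/\Gamma$. By concavity and (7),
$$v_k'(z_1)\le\frac{v_k(z_1)-v_k(0)}{z_1}\le2\Gamma+\frac{\Gamma+\Gamma^{3K+3}}{z_1}\le\frac{\Gamma^{3K+5}}{\delta}.$$
Across each bad cell other than the first, one of the $K$ non-increasing derivatives falls by a factor of more than $1+\delta$. Since $\log_2(1+\delta)\ge\delta$, there are at most $B$ such cells.

Those to the left of $z_j$ each have length at most $\delta z_j/B$, and the first cell has length $\delta/\Gamma\le\delta x$. Hence $(1+\delta)\psi_j\ge(1-\delta)z_j-\delta x$, which rearranges to the claim. □

Let $C=(1+2\delta)z_J-x$. Since $\delta z_J\ge3\Gamma$ and $x\le2\Gamma$, we have $C\ge0$, and (7) gives
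$$v_k(z)\le C\tau_k\qquad\text{for }0\le z\le z_J+\Gamma.\tag{9}$$

Let $\mathcal I$ consist of the good indices together with $J$. Define heights $\omega_{kj}=v_k(z_j)$ for good $j$, and $\omega_{kJ}=C\tau_k$. Let $U_k$ be the least non-decreasing concave function on $[0,\infty)$ satisfying
$$U_k(\psi_j)\ge\omega_{kj}\qquad\text{for all }j\in\mathcal I.$$
The smallest member of $\mathcal I$ has $\psi_j=0$. So $U_k$ exists: it is the upper concave envelope of these finitely many points, continued as a constant. In particular it is continuous and bounded.

The next lemma says that no jump, however short, loses value when the gaps are closed. This is why errors do not accumulate along the buffer.

**Lemma 10** *For $l\ge1$, $0\le j\le J$ and $0\le d\le\Gamma$, we have $U_l(\psi_j+d)\ge v_l(z_j+d)$.*

**Proof** Let $i$ be the largest index with $z_i\le z_j+d$, and write $z_j+d=z_i+s$. Since $\psi_i-\psi_j\le z_i-z_j$, we have $\psi_j+d\ge\psi_i+s$. It is therefore enough to show that $U_l(\psi_i+s)\ge v_l(z_i+s)$.

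Let $i'$ be the first member of $\mathcal I$ after $i$, or $i'=J$ if $i=J$. Monotonicity of $v_l$ and (9) give $\omega_{li'}\ge v_l(z_i+s)$. This settles the case $\psi_i+s\ge\psi_{i'}$.

Otherwise $\psi_{i'}>\psi_i$, so $i$ is good and $\psi_{i'}-\psi_i=(z_{i+1}-z_i)/(1+\delta)$. Also $\omega_{li'}\ge v_l(z_{i+1})$. Using concavity of $U_l$ and $v_l$, and the definition of a good cell,
$$\begin{aligned}U_l(\psi_i+s)&\ge v_l(z_i)+s(1+\delta)\frac{v_l(z_{i+1})-v_l(z_i)}{z_{i+1}-z_i}\\&\ge v_l(z_i)+s(1+\delta)v_l'(z_{i+1})\\&\ge v_l(z_i)+s\,v_l'(z_i)\ \ge\ v_l(z_i+s).\qquad\square\end{aligned}$$

**Proof of Theorem 4** (i) For $k\ge0$ and $a\in A_k$, consider the non-decreasing concave function
$$\Psi_{ka}(z)=t_{ka}(\theta z-\xi)+b_{ka}+\sum_{e\in E(k,a)}\rho_eU_{l(e)}(z+d_e).$$
Inequality (8) and Lemmas 9 and 10 give $\Psi_{ka}(\psi_j)\ge v_k(z_j)$ at every node $(k,j)$. In particular $\Psi_{0a}(0)\ge0$, and $\Psi_{ka}(\psi_j)\ge\omega_{kj}$ for $k\ge1$ and good $j$. For $j=J$, Lemma 9 and (1) give
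$$\Psi_{ka}(\psi_J)\ge C\Big(t_{ka}+\sum_e\rho_e\tau_{l(e)}\Big)\ge C\tau_k=\omega_{kJ}.$$

By the minimality of $U_k$, it follows that $U_k\le\Psi_{ka}$ on the whole of $[0,\infty)$. Since $\theta\ge1$ and $b_{ka}\ge0$, the function $U/\theta$ is a bounded continuous $(\xi/\theta)$-subsolution. Lemma 2(i) now gives
$$g^*\ge\frac{\xi}{\theta}=\frac{1-2\delta-2\delta^2}{(1+\delta)(1+2\delta)}\,x\ge\frac{x}{1+7\delta}\ge\frac{x}{1+\epsilon},$$
where we have used $\delta\le\epsilon/10\le1/10$. The other inequalities were established after Lemma 7.

(ii) By Lemma 1, $\log\Gamma$ is polynomial in $L$. So $J$ and the bit lengths of the grid points are polynomial in $L$ and $1/\epsilon$. Step 2 is then a linear program of polynomial size, and step 3 consists of two linear systems of polynomial size.

(iii) Each $V_l$ is a minimum of at most $J+2$ affine functions. Hence each $(T_x^aV)_k$ has polynomially many linear pieces. The minimising action therefore changes at polynomially many levels, and these can be listed in polynomial time. □

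**Remark** The bound in Theorem 6(i) is polynomial in $M$, not in $\log M$, because a finite capacity is handled by adding classes. The method does not cover a finite buffer that is exponentially long. It also relies on the concavity of $T_x^au$ in the level, so it does not cover strictly convex functions of the total holding cost. We have not tried to optimise the size of the grid.
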